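\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Var}{\mathrm{Var}}
\newtheorem{Assumption}{Assumption}
\newtheorem{Example}{Example}
\newtheorem{Lemma}{Lemma}
\newtheorem{Proposition}{Proposition}

\title{\bf Selling Wind Beyond Two States:\\ When Dispersion Raises Welfare}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Kakhbod, Ozdaglar and Schneider showed that weaker dependence between wind farms raises welfare in a Cournot market, when each farm privately observes one of two availability levels and inverse demand is concave. We extend their theorem to ex-ante identical farms with any bounded distribution of availability, in two settings. The first allows any number of producers and a class of demands wider than the concave one. It requires a saturation condition on beliefs, which is automatic with two states, and a first-order dominance condition, and it concerns the symmetric threshold equilibrium. The second has linear demand, two or three producers, and Gaussian or birth--death dependence. There output need not be monotone in the wind, yet welfare rises with dispersion by at least $2/(n+1)$ of the pure diversification gain, where $n$ is the number of producers. Counterexamples show that saturation cannot be dropped from the first result, and that neither linearity nor some bound on $n$ can be dropped from the birth--death result.
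\end{abstract}

\section{Introduction}

A wind producer that observes the wind at its own site also learns something about the wind at rival sites. The dependence between sites therefore affects both the variability of supply and the incentive to withhold it. Kakhbod, Ozdaglar and Schneider (2021), henceforth KOS, study this in a Cournot game in which each producer's availability is either low or high. Their main theorem says that greater \emph{dispersion}, meaning weaker dependence, raises expected welfare for every decreasing concave inverse demand. Supply is better diversified, and producers in the high state curtail less.

Actual availability takes a continuum of values. \emph{Does dispersion still raise welfare when there are more than two states?} A new force appears with the third state. Two types that both curtail may hold different beliefs about their rivals, and the type that expects a shortage produces more. This use of information is socially valuable, and dispersion can destroy it. We give two sets of conditions under which dispersion is beneficial all the same. In both, the producers are ex-ante identical and the distribution of availability is bounded but otherwise arbitrary.

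The first result, Proposition \ref{p:general}, contains the welfare theorem of KOS for markets of wind producers. It holds for any number $n$ of producers and any decreasing inverse demand with $P'(Q)+QP''(Q)\le0$. It assumes that beliefs \emph{saturate}, a property of all symmetric two-state laws and of two common-shock models with arbitrary marginals. A single first-order dominance condition then ranks welfare in the symmetric threshold equilibrium. Even with two states, this removes the second-order dominance assumption of KOS, their assumption of nonnegative prices, and their restrictions on the two levels. In that case the remaining condition is also necessary for a ranking valid across all levels and concave demands (Proposition \ref{p:necessary}).

The second result, Proposition \ref{p:markov}, treats laws under which the new force is active. Demand is linear, $n$ is two or three, and the wind states of any two farms are either jointly Gaussian or distributed as a birth--death chain observed at lag $d$. The two-state chain gives the duopoly law of KOS. Equilibrium output can now fall as the wind rises. We prove that welfare is nevertheless nondecreasing in $d$, and that at least the fraction $2/(n+1)$ of the diversification gain survives the producers' response.

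Proposition \ref{p:limits} shows that restrictions of this kind are needed. With three states and concave demand, welfare in a duopoly can be higher under any smooth, symmetric, positively dependent copula than under independence. With linear demand, the usual concordance order does not rank welfare. The birth--death result fails for concave demand, and it fails for linear demand when $n$ is large.

\subsection{Literature Review}

The closest work is KOS, whose Propositions 2 and 6 give the two-state theorem for two and for many producers.\footnote{Numbering refers to the arXiv version of KOS.} The game and the division of the welfare effect into diversification and strategic curtailment are theirs. Richter (2013) studies Cournot competition with privately known capacities and obtains threshold equilibria when capacities are independent. Fabra and Llobet (2023) study privately known capacities in multi-unit auctions. Einy et al.\ (2010) examine existence and uniqueness in Bayesian Cournot games. We know of no earlier extension of the KOS theorem beyond two states.

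Meyer and Strulovici (2012) compare the standard orders of dependence. Basak, Deb and Kuvalekar (2026) stress that these orders do not control conditional beliefs, and they introduce belief-based orders that rank equilibrium sets in binary-action games. Our first counterexample illustrates their point for welfare in a quantity game.

Several tools are classical. The demand condition is that of Novshek (1985), and the potential for linear Cournot games is in Monderer and Shapley (1996). Counting sign changes of eigenvectors goes back to Gantmacher and Krein (2002). The total positivity of birth--death transitions is due to Karlin and McGregor (1959), and their commutation with discrete gradients is studied by Chafa\"i and Joulin (2013). Our contribution is to use these tools to bound the strategic response when strategies are not monotone.

Section \ref{s:model} sets out the model and Section \ref{s:eq} its equilibrium. Section \ref{s:effects} isolates the effects of dispersion, and Section \ref{s:welfare} gives the welfare results. Section \ref{s:limits} contains the counterexamples and Section \ref{s:end} concludes. Proofs not given in the text are in the Appendix.

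\section{Model}\label{s:model}

There are $n\ge2$ producers with zero costs. Producer $i$ privately observes a wind state $X_i$. Its availability is $w_i=f(X_i)$, where the power curve $f$ is bounded, nonnegative and nondecreasing. It chooses $q_i(X_i)\in[0,w_i]$ to maximize $\E[q_iP(Q)\mid X_i]$, where $Q=\sum_jq_j$. Equilibrium means pure-strategy Bayesian Nash equilibrium, and strategies that agree almost surely are identified. As in KOS, the price is not truncated at zero.

\begin{Assumption}\label{a:demand}
$P$ is twice continuously differentiable on $[0,\infty)$, with $P(0)>0$, $P'<0$ and $P'(Q)+QP''(Q)\le0$.
\end{Assumption}

This is maintained throughout. It admits concave demand and also some convex demands, such as $P(Q)=1-\log(1+Q)$. Marginal revenue at own output $x$ and rival output $r$ is
\[
R(x,r)=P(x+r)+xP'(x+r),
\]
and Assumption \ref{a:demand} gives $R_r\le0$ and $R_x=R_r+P'<0$.

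Welfare is $W=\E[U(Q)]$, where $U(Q)=\int_0^QP$. The \textbf{dispersion} $d$ indexes the joint law of the states, and $W(d)$ is equilibrium welfare. Every $w_i$ has the same distribution $F$, which does not depend on $d$. We write $\bar F=1-F$, and $\bar w>0$ for the top of the support.

\subsection{Saturating beliefs}

In the first setting $X_i=w_i$. Let
\[
Y_t=\sum_{j=1}^n\min\{w_j,t\}
\]
be total supply when every producer caps its output at $t$. For $0\le t<\bar w$, let $\Lambda_t$ be the law of $Y_t$ given $w_i>t$.

\begin{Assumption}[Saturation]\label{a:sat}
For each $t\in[0,\bar w)$, the law $\Lambda_t$ is the same for all $i$. The law of $Y_t$ given $w_i=w$ equals $\Lambda_t$ for $F$-almost every $w>t$, and is first-order stochastically dominated by $\Lambda_t$ for $F$-almost every $w\le t$.
\end{Assumption}

Thus, once a producer's availability exceeds a cap, further wind tells it nothing more about capped supply.

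\begin{Assumption}[Dispersion]\label{a:fosd}
If $d<d'$, then $\Lambda_t^d\succeq_{FOSD}\Lambda_t^{d'}$ for all $t\in[0,\bar w)$.
\end{Assumption}

\begin{Example}[Two states]\label{e:two}\normalfont
Take a symmetric law on $\{L,H\}^n$, and let $Z$ count the producers in state $H$. For $t<L$, $Y_t$ is constant. For $L\le t<H$, $Y_t=nL+(t-L)Z$. The probability of $Z=k$ is proportional to $k\Pr\{Z=k\}$ given $w_i=H$, and to $(n-k)\Pr\{Z=k\}$ given $w_i=L$. The likelihood ratio is increasing, so Assumption \ref{a:sat} holds. Assumption \ref{a:fosd} is the first-order dominance assumption of KOS.
\end{Example}

\begin{Example}[Shared weather]\normalfont
With probability $1-d$ all farms receive the same draw from $F$, and otherwise they draw independently. Given $w_i=w$, $Y_t$ is a mixture of $n\min\{w,t\}$ and of $\min\{w,t\}$ plus $n-1$ independent capped draws, with weights $1-d$ and $d$. Both assumptions follow, for every $F$.
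\end{Example}

\begin{Example}[Regional bottleneck]\normalfont
As in Marshall and Olkin (1967), let $w_i=\min\{V_0,V_i\}$ with $V_0,\dots,V_n$ independent. Take $\Pr\{V_0>t\}=\bar F(t)^{1-d}$ and $\Pr\{V_i>t\}=\bar F(t)^d$ for $i\ge1$, where $0<d<1$. Then $Y_t\le t+\sum_{j\ge1,\,j\ne i}\min\{V_j,t\}$, with equality when $w_i>t$. The right side is independent of $w_i$ and stochastically decreasing in $d$. Again both assumptions hold for every $F$.
\end{Example}

\subsection{Birth--death and Gaussian wind}

In the second setting, $d\ge0$ and one of the following holds.
\begin{itemize}
\item \textbf{Birth--death wind.} The states are $1,\dots,N$, and $\Pr\{X_i=k,X_j=l\}=\pi_k(e^{dG})_{kl}$ for $i\ne j$. Here $G$ is a tridiagonal Markov generator with positive rates between adjacent states, and $\pi$ is its stationary law.
\item \textbf{Gaussian wind.} The $X_i$ are jointly normal, with mean zero, variance one and pairwise correlation $e^{-d}$.
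\end{itemize}
Birth--death wind is obtained by running $n$ independent copies of the chain for time $d/2$ from a common stationary state. For $n=2$, one may think of wind that varies along a coast, with two farms at distance $d$. When also $N=2$, these are the duopoly laws of KOS after a change of parameter, with independence reached as $d\to\infty$. Under Gaussian wind every bounded $F$ arises from some power curve.

In both cases we write
\[
\langle u,v\rangle=\E[u(X_i)v(X_i)],\qquad (T_du)(x)=\E[u(X_j)\mid X_i=x]\quad(j\ne i),\qquad \kappa=\frac{n-1}2 .
\]
The operators $T=T_d$ form a self-adjoint semigroup with $0\le T\le I$ and $T\mathbf 1=\mathbf 1$. On the orthogonal complement of the constants they have a common eigenbasis, with eigenvalues of the form $e^{-\nu d}$, $\nu>0$.

\section{Equilibrium}\label{s:eq}

Under saturation, define
\[
p(t)=\int P\,d\Lambda_t,\qquad m(t)=\int(P+tP')\,d\Lambda_t,\qquad \phi=\sup\{t<\bar w:m(t)>0\}.
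\]
The first two are the expected price and marginal revenue of a producer whose availability exceeds a common cap $t$.

\begin{Proposition}\label{p:threshold}
\begin{itemize}
\item[(i)] Under Assumption \ref{a:sat}, $m$ is continuous and strictly decreasing, and $q_i=\min\{w_i,\phi\}$ is an equilibrium. No other common threshold in $[0,\bar w]$ gives an equilibrium.
\item[(ii)] If $n=2$, then under any joint law there is at most one equilibrium.
\end{itemize}
\end{Proposition}

We call the profile in (i) the \emph{threshold equilibrium}. With two states it is the equilibrium studied by KOS. For $n\ge3$ and nonlinear demand we make no claim about equilibria of other forms.

For linear demand $P(Q)=s-Q$, let $q^*=s/(n+1)$ be the unconstrained Cournot output, and let
\[
\Phi=\E\Big[U(Q)-\tfrac12\sum_iq_i^2\Big].
\]

\begin{Proposition}\label{p:linear}
Let $P(Q)=s-Q$, with birth--death or Gaussian wind.
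\begin{itemize}
\item[(i)] There is a unique equilibrium. It is symmetric and maximizes $\Phi$. If $n\le3$, its strategy satisfies $0\le q\le s/2$ and
\begin{equation}\label{fixed}
q=\min\{f,\ s/2-\kappa Tq\}.
\end{equation}
\item[(ii)] For birth--death wind with $n\le3$ and $d>0$, there is $a\in\{0,\dots,N\}$ such that $q=f$ on $\{1,\dots,a\}$ and $q+\kappa Tq=s/2$ on $\{a+1,\dots,N\}$.
\end{itemize}
\end{Proposition}

Curtailment is therefore confined to an upper range of states, but output varies within that range. For instance, take $n=2$, $s=3$, three states with unit rates, $f=(0,2,3)$ and $e^{-d}=1/2$. Then $q=(0,\frac{333}{298},\frac{306}{298})$. The middle type produces the most, because it is more likely than the top type to face a becalmed rival.

\section{Strategic Curtailment and Diversification}\label{s:effects}

Under saturation, both effects of dispersion are governed by the laws $\Lambda_t$. This is why one dominance condition will suffice.

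\begin{Lemma}\label{l:identity}
Under Assumption \ref{a:sat}, $\E[U(Y_t)]=n\int_0^t\bar F(\tau)p(\tau)\,d\tau$ for $0\le t\le\bar w$.
\end{Lemma}

\begin{proof}
For each realization, $U(Y_t)=\int_0^t\sum_iP(Y_\tau)\mathbf 1_{\{w_i>\tau\}}\,d\tau$. Take expectations.
\end{proof}

For birth--death wind we work with differences between adjacent states. Edge $k\in\{1,\dots,N-1\}$ joins states $k$ and $k+1$. Put
\[
(\nabla u)_k=u_{k+1}-u_k,\qquad c_k=\pi_kG_{k,k+1},\qquad (g,h)=\sum_kc_kg_kh_k .
\]
Let $\nabla^*$ be the adjoint of $\nabla$ for the inner products $\langle\cdot,\cdot\rangle$ and $(\cdot,\cdot)$. Detailed balance gives $G=-\nabla^*\nabla$. Hence $S=e^{-d\nabla\nabla^*}$ is self-adjoint and positive definite, with $S\le I$, and
\begin{equation}\label{commute}
\nabla T=S\nabla,\qquad -\langle u,GTv\rangle=(\nabla u,S\nabla v).
\end{equation}
Dots denote derivatives of equilibrium quantities with respect to $d$.

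\begin{Lemma}\label{l:derivative}
Let demand be linear and wind be birth--death, with any $n$. Suppose that on an interval of values of $d$ the equilibrium has $q=f$ on a fixed set $C$ and $q+\kappa Tq=s/2$ on its complement $D$. Let $g=\nabla q$, and let $z$ be the vector with $z=0$ on $C$ and $z+\kappa Tz=q$ on $D$. Then
\[
\dot\Phi=n\kappa(g,Sg),\qquad
\dot W=\underbrace{n\kappa(g,Sg)}_{\text{diversification}}+\underbrace{n\kappa(\nabla z,Sg)}_{\text{strategic curtailment}} .
\]
\end{Lemma}

The diversification term is nonnegative. In the two-state model of KOS, $g$ and $\nabla z$ are positive numbers, so the second term is positive too. With more states both are vectors whose entries can change sign. The next lemma is the main step of the paper.

\begin{Lemma}\label{l:key}
In Lemma \ref{l:derivative}, suppose that $n\le3$, $d>0$ and $C=\{1,\dots,a\}$. Then
\[
(g+\nabla z,Sg)\ \ge\ \frac{(g,Sg)}{1+\kappa}.
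\]
\end{Lemma}

The proof divides the strategic term in two. One part reflects the information lost among curtailing types. It is nonpositive, but completing a square shows that it cancels at most the fraction $\kappa/(1+\kappa)$ of the diversification term. The other part comes from the edge where curtailment begins. Total positivity shows that it is nonnegative.

\section{Social Welfare vs.\ Dispersion}\label{s:welfare}

\subsection{Any number of producers with saturating beliefs}

\begin{Proposition}\label{p:general}
Let $n\ge2$, let $F$ be any bounded distribution, and let Assumptions \ref{a:demand}--\ref{a:fosd} hold. If $d<d'$, the threshold equilibria satisfy $\phi_d\le\phi_{d'}$ and $W(d)\le W(d')$. The welfare inequality is strict if $\Lambda_t^d\ne\Lambda_t^{d'}$ for a set of $t<\phi_d$ of positive Lebesgue measure.
\end{Proposition}

\begin{proof}
The laws $\Lambda_t$ are carried by $[t,\infty)$. There $P$ is strictly decreasing and $P+tP'$ is nonincreasing. Assumption \ref{a:fosd} therefore gives $m_{d'}\ge m_d$ and $p_{d'}\ge p_d$, the latter strictly wherever the two laws differ. In particular $\phi_{d'}\ge\phi_d$. By Lemma \ref{l:identity},
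\[
W(d')-W(d)=\underbrace{n\int_0^{\phi_d}\bar F\,(p_{d'}-p_d)\,dt}_{\text{diversification}}
+\underbrace{n\int_{\phi_d}^{\phi_{d'}}\bar F\,p_{d'}\,dt}_{\text{strategic curtailment}} .
\]
The first term is nonnegative, and positive under the stated condition. The second is nonnegative because $p_{d'}(t)\ge m_{d'}(t)>0$ for $t<\phi_{d'}$.
\end{proof}

By Example \ref{e:two}, this contains Propositions 2 and 6 of KOS. In their model it identifies exactly the right order.

\begin{Proposition}\label{p:necessary}
Fix two symmetric laws, labelled $d$ and $d'$, for the pattern of low and high states, with the same $\Pr\{H\}=\beta\in(0,1)$. The threshold equilibria satisfy $W(d)\le W(d')$ for all $0\le L<H$ and all concave $P$ satisfying Assumption \ref{a:demand} if and only if
\[
\Pr\{Z\ge k\mid w_i=H;d\}\ \ge\ \Pr\{Z\ge k\mid w_i=H;d'\}\qquad\text{for all }k.
\]
\end{Proposition}

\subsection{Birth--death and Gaussian wind}

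Let $q^d$ be the equilibrium strategy at $d$, and put $Q^d=\sum_iq^d(X_i)$. If dispersion rose to $d'$ with strategies held fixed, welfare under linear demand would rise by the \textbf{diversification gain}
\[
WD(d,d')=\tfrac12\big[\Var_d(Q^d)-\Var_{d'}(Q^d)\big]=n\kappa\,\langle q^d,(T_d-T_{d'})q^d\rangle .
\]

\begin{Proposition}\label{p:markov}
Let $P(Q)=s-Q$ and $n\in\{2,3\}$. Let wind be birth--death, with any number of states and any rates, or Gaussian. For every power curve $f$ and all $0\le d<d'$,
\begin{equation}\label{main}
W(d')-W(d)\ \ge\ \frac2{n+1}\,WD(d,d')\ \ge\ 0 .
\end{equation}
Welfare is strictly increasing in $d$ unless $w_i$ is almost surely constant or almost surely at least $q^*$.
\end{Proposition}

\begin{proof}
\textbf{Stability.} Equation \eqref{fixed} is equivalent to $q=\min\{f,\ s/4+\frac12(I-\kappa T)q\}$. Let $q$ and $\hat q$ solve it for data $(f,T)$ and $(\hat f,\hat T)$ on the same $L^2$ space, where $0\le T,\hat T\le I$. Since $\|I-\kappa\hat T\|\le1$ and $\kappa\le1$, subtraction gives
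\begin{equation}\label{stable}
\|q-\hat q\|\le2\|f-\hat f\|+\|(T-\hat T)q\| .
\end{equation}
In particular $q^d$, $W(d)$ and $\Phi(d)$ are continuous on $[0,\infty)$.

\textbf{Birth--death wind.} For each $a$, the linear system in Proposition \ref{p:linear}(ii) has a unique solution, which is real analytic in $d$. On a compact interval, any two of these $N+1$ curves either coincide or meet finitely often. Away from those meeting points, the continuous curve $q^d$ locally follows just one of them. Lemmas \ref{l:derivative} and \ref{l:key} then give $\dot W\ge\dot\Phi/(1+\kappa)$. Integrating, and using $1+\kappa=(n+1)/2$,
\[
W(d')-W(d)\ge\frac2{n+1}\big[\Phi(d')-\Phi(d)\big].
\]
The equilibrium at $d'$ maximizes $\Phi$, and $q^d$ is feasible there. So the bracket is at least $WD(d,d')$.

\textbf{Gaussian wind.} Replace each state by its quantile, so that $f$ and $T_d$ are defined on $[0,1]$ and $L^2[0,1]$. Consider the birth--death chain that counts the heads among $N-1$ independent fair coins, each turning over at rate $1/2$. Represent its states by consecutive intervals of $[0,1]$ with lengths $\pi_k$. Let $T_d^N$ average over these intervals and then apply the transition matrix. Let $f^N$ consist of the interval averages of $f$. Then $f^N$ is nondecreasing, and $f^N\to f$ in $L^2$ because $\max_k\pi_k\to0$.

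By the bivariate central limit theorem, the law on $[0,1]^2$ defined by $T_d^N$ converges weakly to the Gaussian copula with correlation $e^{-d}$. So $\langle u,T_d^Nv\rangle\to\langle u,T_dv\rangle$ for continuous $u,v$, and by density for all $u,v\in L^2$. Moreover
\[
\|T_d^Nu\|^2=\langle u,T_{2d}^Nu\rangle\to\|T_du\|^2,
\]
so $T_d^N\to T_d$ strongly. By \eqref{stable}, the equilibria of the finite models converge in $L^2$ to the Gaussian equilibrium. The first inequality in \eqref{main} passes to the limit.

\textbf{Strictness.} The eigenvalues of $T_d$ show that $WD(d,d')\ge0$, with equality only if $q^d$ is constant. By \eqref{fixed}, a constant equilibrium either equals $q^*$, in which case $f\ge q^*$, or is smaller and equals $f$.
\end{proof}

In a duopoly, then, the producers' response leaves at least two thirds of the diversification gain intact.

\section{When Dispersion Reduces Welfare}\label{s:limits}

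Of two bivariate laws with the same marginals, the one with the pointwise larger distribution function is \emph{more concordant}. A finite bivariate law is \emph{affiliated} if its probability matrix has nonnegative $2\times2$ minors. In each example below, producers observe only their own availability and the equilibrium is unique.

\begin{Proposition}\label{p:limits}
\begin{itemize}
\item[(i)] Let $n=2$ and $P(Q)=3-Q$. There are two symmetric affiliated three-state laws with the same marginals such that the more concordant one gives strictly higher welfare.
\item[(ii)] Let $n=2$. Let $\Gamma$ be a symmetric copula, continuously differentiable on $(0,1)^2$, with $\Gamma(t,t)>t^2$ for some $t$. There are a three-point distribution $F$ and a smooth, decreasing, concave $P$ for which welfare is strictly higher under $\Gamma$ than under independence.
\item[(iii)] Let $n=2$. There are a three-state birth--death model, a smooth, decreasing, concave $P$, and $d<d'$ such that $W(d)>W(d')$.
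\item[(iv)] Let $P(Q)=s-Q$. There is a five-state birth--death chain such that, for every sufficiently large $n$, some strictly increasing power curve gives $\dot W<0$ at $d=\log8$.
\end{itemize}
\end{Proposition}

Part (ii) applies to every Gaussian copula with correlation in $(0,1)$. Such a copula is more concordant than independence, which for $n=2$ implies Assumption \ref{a:fosd}. So saturation cannot be dropped from Proposition \ref{p:general}. The example uses a demand that is nearly flat up to a kink. Diversification is then worth almost nothing, while an intermediate type that expects a becalmed rival expands its output.

Parts (iii) and (iv) show that the birth--death case of Proposition \ref{p:markov} extends neither to all concave demands nor to all $n$.

\section{Conclusion}\label{s:end}

The welfare benefit of dispersion does not depend on there being only two levels of wind. For identical producers it holds with any bounded distribution of availability, either under saturation and first-order dominance, or under Gaussian or birth--death dependence with linear demand and at most three producers. Outside these settings it can fail.

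Two questions about linear demand remain open. We have not determined the smallest $n\ge4$ for which monotonicity fails under birth--death wind, and we do not know whether it ever fails under Gaussian wind.

\appendix
\section{Omitted Proofs}

A matrix is \emph{totally positive} if all its minors are positive. We use two published facts; see Theorems 6 and 3 in the arXiv version of Margaliot and Sontag (2019).
\begin{itemize}
\item[(F1)] If $A$ is tridiagonal with positive sub- and superdiagonal entries, then $e^{dA}$ is totally positive for every $d>0$ (Schwarz, 1970).
\item[(F2)] If $A$ is totally positive, then $Ax$ has no more sign changes than $x$, zero entries being ignored.
\end{itemize}
The matrix $-\nabla\nabla^*$ is tridiagonal, with off-diagonal entries $c_{k-1}/\pi_k$ and $c_{k+1}/\pi_{k+1}$ in row $k$. So both $T$ and $S$ are totally positive for $d>0$.

\begin{proof}[\bf Proof of Proposition \ref{p:threshold}]
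(i) Fix $t'<\bar w$. For $t\le t'$, saturation gives
\[
m(t)=\E\Big[R\Big(t,\sum_{j\ne i}\min\{w_j,t\}\Big)\ \Big|\ w_i>t'\Big].
\]
Hence $m$ is continuous and strictly decreasing, and $m(0)=P(0)>0$.

When everyone uses a cap $t<\bar w$, the expected marginal revenue of type $w$ is
\[
\E\big[P(Y_t)+\min\{w,t\}P'(Y_t)\mid w_i=w\big].
\]
For $w>t$ this equals $m(t)$. For $w\le t$ it is at least $\int(P+wP')\,d\Lambda_t\ge m(t)$, by saturation and because $P+wP'$ is nonincreasing on $[w,\infty)$. Expected profit is concave in own output, so first-order conditions suffice. If $\phi<\bar w$, then $m(\phi)=0$ and they hold at $t=\phi$. If $\phi=\bar w$, let $t\uparrow\bar w$ along a sequence. Bounded convergence shows that marginal revenue at full output is nonnegative, as required.

Conversely, an equilibrium threshold $t<\bar w$ must be positive and satisfy $m(t)=0$. If $\phi<\bar w$, then under the threshold $\bar w$ the types $w>\phi$ have marginal revenue below $m(\phi)=0$, so they would deviate.

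(ii) By compactness there is $\theta<1$ with $|R_r|\le\theta|R_x|$ on $[0,\bar w]^2$. Let the rival strategies $r,\hat r$ differ by at most $\Delta$ almost surely, and let $x,\hat x$ be one type's best replies to them. If $\hat x-x>\theta\Delta$, then $R(\hat x,\hat r)<R(x,r)$ almost surely. But optimality requires the conditional expectation of the left side to be nonnegative, and that of the right side to be nonpositive. So best replies differ by at most $\theta\Delta$. Applying this to both producers shows that two equilibria coincide.
\end{proof}

\begin{proof}[\bf Proof of Proposition \ref{p:linear}]
(i) We have $\Phi=\E[\sum_i(sq_i-q_i^2)-\sum_{i<j}q_iq_j]$. A change in $q_i$ alone therefore changes $\Phi$ and producer $i$'s expected profit equally. The functional $\Phi$ is differentiable and strictly concave on a product of closed bounded convex subsets of $L^2$. Its unique maximizer is thus the unique equilibrium. It is symmetric because all pairs of states have the same symmetric law.

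The best-reply condition is $q=\min\{f,(s/2-\kappa Tq)^+\}$, so $0\le q\le s/2$. When $\kappa\le1$ this gives $s/2-\kappa Tq\ge0$, and \eqref{fixed} follows.

(ii) Put $y=q-q^*$, $v=f-q^*$ and $b=-\kappa Ty$. Then \eqref{fixed} reads $y=\min\{v,b\}$. Let $M=\max_ky_k$. If $y=0$, take $a=0$. If $M\le0$ and $y\ne0$, then $b>0\ge y$ everywhere, and we take $a=N$.

Suppose $M>0$, and let $j$ be the last state with $y_j=M$. For $k>j$ we have $y_k<M\le v_j\le v_k$, so $y_k=b_k$.

It remains to treat $k<j$. Let $x=y+M/\kappa$, so that $Tx=(M-b)/\kappa$. Since $b\ge-\kappa M\ge-M/\kappa$, the vector $x$ is negative exactly where $v<-M/\kappa$. This is an initial segment $\{1,\dots,l\}$ with $l<j$. It is nonempty, because $x_j>0$ while $b_j\ge M$ gives $(Tx)_j\le0$. By total positivity, $T_{ki}/T_{ji}$ is strictly decreasing in $i$. Let $r>0$ be its value at $i=l$. Then
\[
(Tx)_k-r(Tx)_j=\sum_i\Big(\frac{T_{ki}}{T_{ji}}-r\Big)T_{ji}x_i<0,
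\]
as every term is nonpositive and the term $i=j$ is negative. Hence $b_k>M\ge y_k$, so $y_k=v_k$. Take $a=j$ if $y_j=v_j$, and $a=j-1$ otherwise.
\end{proof}

\begin{proof}[\bf Proof of Lemma \ref{l:derivative}]
The principal submatrix $I+\kappa T_{DD}$ is positive definite. So $z$ is well defined and $q$ is differentiable, with $\dot q=0$ on $C$ and $(I+\kappa T)\dot q=-\kappa GTq$ on $D$. Also
\[
\Phi/n=s\langle\mathbf 1,q\rangle-\langle q,q\rangle-\kappa\langle q,Tq\rangle,\qquad W/n=\Phi/n+\tfrac12\langle q,q\rangle .
\]
Since $s-2q-2\kappa Tq$ vanishes on $D$, we get $\dot\Phi/n=-\kappa\langle q,GTq\rangle$. Since $z$ and $\dot q$ both vanish on $C$,
\[
\langle q,\dot q\rangle=\langle(I+\kappa T)z,\dot q\rangle=\langle z,(I+\kappa T)\dot q\rangle=-\kappa\langle z,GTq\rangle .
\]
Now apply \eqref{commute}.
\end{proof}

\begin{proof}[\bf Proof of Lemma \ref{l:key}]
If $a=N$, then $z=0$. If $a=0$, then $q\equiv q^*$ and $g=0$. So assume $1\le a<N$. Vectors defined on a subset of the indices are extended by zero.

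\medskip\noindent\textbf{Claim 1.} Let $A$ be $T$ or $S$, and let $J$ consist of all indices from some $j$ onward. Then $A_{JJ}$ has an orthonormal eigenbasis $(\psi_r)$, with eigenvalues $\lambda_r>0$, such that $\psi_r(j)\ge0$ and $(A\psi_r)_k\ge0$ for all $k<j$.

\emph{Proof.} The matrix $A_{JJ}$ is self-adjoint and positive definite for the relevant weighted inner product. Choose an orthonormal eigenbasis in which the first nonzero entry of each vector is positive. On $J$ we have $A\psi_r=\lambda_r\psi_r$. A negative entry of $A\psi_r$ before $j$ would therefore give $A\psi_r$ more sign changes than $\psi_r$, contrary to (F2).

\medskip\noindent\textbf{Claim 2.} $z_{a+1}\ge0$.

\emph{Proof.} Apply Claim 1 to $T$ with $J=D$. The row sums of $T_{DD}$ are less than one, so $\lambda_r<1$. Let $\alpha_r=\sum_{k\in C}\pi_k(T\psi_r)_k\ge0$. From
\[
\langle\psi_r,\mathbf 1\rangle=\langle T\psi_r,\mathbf 1\rangle=\lambda_r\langle\psi_r,\mathbf 1\rangle+\alpha_r
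\]
we get $\langle\psi_r,\mathbf 1\rangle\ge\alpha_r$. Pair $\psi_r$ with the equation $q+\kappa Tq=s/2$ on $D$, and use $q\le s/2$:
\[
(1+\kappa\lambda_r)\langle\psi_r,q\rangle=\frac s2\langle\psi_r,\mathbf 1\rangle-\kappa\sum_{k\in C}\pi_k(T\psi_r)_kq_k\ \ge\ \frac s2(1-\kappa)\alpha_r\ \ge\ 0 .
\]
Hence $z_{a+1}=\sum_r\psi_r(a+1)\langle\psi_r,q\rangle/(1+\kappa\lambda_r)\ge0$.

\medskip
We now pass to edges. Let $J=\{a,\dots,N-1\}$, and let $\delta_a$ be the indicator of edge $a$. Taking differences and using \eqref{commute} gives
\begin{equation}\label{edges}
g_k\ge0\quad(k<a),\qquad g+\kappa Sg=\gamma\delta_a\quad\text{on }J,
\end{equation}
where $\gamma=s/2-(q+\kappa Tq)_a\ge0$ by \eqref{fixed}. Similarly $\nabla z$ vanishes on edges $k<a$, equals $z_{a+1}$ on edge $a$, and satisfies $(I+\kappa S)\nabla z=g$ on edges $k>a$.

Let $B=I+\kappa S_{JJ}$ and $e=B^{-1}\delta_a$. Then $e_a>0$, since $B$ is positive definite. Define $h$ by
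\begin{equation}\label{split}
\nabla z=\frac{z_{a+1}}{e_a}\,e+h .
\end{equation}
Then $h$ is supported on the edges $k>a$, and $h+\kappa Sh=g$ on those edges.

\medskip\noindent\textbf{Claim 3.} $(e,Sg)\ge0$.

\emph{Proof.} Let $g^-\ge0$ be the restriction of $g$ to the edges $k<a$. By \eqref{edges}, $g_J=\gamma e-\kappa B^{-1}(Sg^-)_J$. Therefore
\[
(Sg)_J=S_{JJ}g_J+(Sg^-)_J=\gamma S_{JJ}e+B^{-1}(Sg^-)_J .
\]
Apply Claim 1 to $S$ and $J$, and expand $\delta_a=c_a\sum_r\psi_r(a)\psi_r$. This gives
\[
(e,Sg)=\gamma(e,Se)+(B^{-2}\delta_a,Sg^-)
=\gamma(e,Se)+c_a\sum_r\frac{\psi_r(a)\,(S\psi_r,g^-)}{(1+\kappa\lambda_r)^2},
\]
and every term is nonnegative.

\medskip\noindent\textbf{Claim 4.} $(g+h,Sg)\ge(g,Sg)/(1+\kappa)$.

\emph{Proof.} Write $|u|^2=(u,Su)$. On the edges $k>a$ we have $\kappa S(g+h)=-g+(g-h)=-h$. As $h$ is supported there and $S\le I$,
\[
(g+h,Sg)=|g+h|^2-(S(g+h),h)=|g+h|^2+\frac{(h,h)}\kappa\ \ge\ |g+h|^2+\frac{|h|^2}\kappa .
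\]
By the triangle and Cauchy--Schwarz inequalities,
\[
|g|^2\le\big(|g+h|+|h|\big)^2\le(1+\kappa)\Big(|g+h|^2+\frac{|h|^2}\kappa\Big).
\]

\medskip
The lemma follows from \eqref{split} and Claims 2--4.
\end{proof}

\begin{proof}[\bf Proof of Proposition \ref{p:necessary}]
Sufficiency follows from Example \ref{e:two} and Proposition \ref{p:general}. If the condition fails, there are $k\ge2$ and $\sigma>1$ with
\[
\Pr\{Z\ge k\mid w_i=H;d\}<1/\sigma<\Pr\{Z\ge k\mid w_i=H;d'\}.
\]
Take $L=1$ and $H=2$. For small $\delta>0$, choose a smooth concave $P$ with $P(n)=1$, with slope $-\delta$ on $[0,n+\delta k]$, and with slope $-\sigma$ on $[n+\delta k+\delta^2,\infty)$.

Fix $x$ with $1<x<k/(k-1)$. Then $Y_{1+\delta x}=n+\delta xZ$, where $xZ>k$ if $Z\ge k$ and $xZ<k$ otherwise. So, under either law, as $\delta\to0$,
\[
m(1+\delta x)\to1-\sigma\Pr\{Z\ge k\mid w_i=H\},\qquad
\E[U(Y_{1+\delta x})]=U(n)+n\beta x\delta+O(\delta^2).
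\]
Choose two such values $x_1<x_2$. For small $\delta$, the first relation gives $\phi_{d'}<1+\delta x_1$ and $\phi_d>1+\delta x_2$. Under $d$, Lemma \ref{l:identity} shows that $\E[U(Y_t)]$ increases for $t\le\phi_d$. Under $d'$ it increases for $t\le1+\delta x_1$, because all prices in that range are positive. Hence
\[
W(d)-W(d')\ge n\beta(x_2-x_1)\delta+O(\delta^2)>0. \qedhere
\]
\end{proof}

\begin{proof}[\bf Proof of Proposition \ref{p:limits}]
\textbf{Part (i).} Let availability be uniform on $\{0,3/2,2\}$, with conditional laws given by the rows of
\[
T^{(1)}=\begin{pmatrix}1/2&1/2&0\\1/2&1/2&0\\0&0&1\end{pmatrix},\qquad
T^{(2)}=\begin{pmatrix}1/2&1/4&1/4\\1/4&3/8&3/8\\1/4&3/8&3/8\end{pmatrix}.
\]
Both laws are affiliated. The cumulative sums at positions $(1,1),(1,2),(2,2)$ are $\frac12,1,2$ for the first matrix and $\frac12,\frac34,\frac{11}8$ for the second. So the first law is more concordant. The equilibria are $(0,\frac65,1)$ and $(0,\frac{12}{11},\frac{12}{11})$, since $2q+Tq=3$ in the upper two states. Welfare $3\E[Q]-\frac12\E[Q^2]$ equals $\frac{226}{75}>3$ under the first law and $\frac{360}{121}<3$ under the second.

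\medskip\noindent\textbf{A construction for parts (ii) and (iii).} Take the levels $L=0$, $M=3/4$ and $H=1$. Consider a symmetric law $\mu$ under which each level has positive probability, and put $t=\Pr\{L\}$. Suppose that some $\sigma>0$ satisfies
\begin{equation}\label{sigma}
\sigma\big(1-\Pr\{L|M\}\big)<2<\sigma\min\big\{1-t,\ \Pr\{H|H\}\big\},\qquad \sigma\Pr\{M|H\}<1 .
\end{equation}
We show that some smooth concave demand makes $\mu$ strictly better than independence.

Start with $P_0(Q)=1-\sigma(Q-1)^+$. Profit is concave in own output $u$. Against rival output $r$, its slope is $1$ if $u+r<1$ and $1-\sigma(2u+r-1)$ if $u+r>1$. Let $x$ and $y$ be the outputs of types $M$ and $H$ in a symmetric equilibrium under $\mu$.
\begin{itemize}
\item If $y<1/2$, the right derivative of type $H$'s expected profit is at least $1-\sigma\Pr\{M|H\}>0$.
\item If $y>1/2$, its left derivative is at most $1-\frac\sigma2\Pr\{H|H\}<0$.
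\item If $y=1/2$ and $x\le1/2$, type $M$'s right derivative is at least $1-\frac\sigma2(1-\Pr\{L|M\})>0$.
\end{itemize}
Hence $y=1/2<x$. With $y=1/2$ fixed, welfare is concave in the common output of type $M$, and it equals $1-t$ when that output is $1/2$. Its derivative at $x$ is $2\Pr\{M\}\,\E[P_0(Q)\mid w_1=M]$. This is positive, because type $M$ can secure a positive profit with a small output. So welfare under $\mu$ exceeds $1-t$.

Under independence, types $M$ and $H$ face the same expected profit function. Its maximizer on $[0,1]$ is unique, because its slope is strictly decreasing wherever it is below $1$. So $x=\min\{y,3/4\}$. If $y<1/2$, the slope at $y$ is $1$. If $y>1/2$, the left slope is at most $1-\sigma(1-t)/2<0$. Thus $x=y=1/2$, and welfare equals $1-t$.

Now let $P_\epsilon(Q)=1-\epsilon Q-\sigma\epsilon\log(1+e^{(Q-1)/\epsilon})$. It is smooth, strictly decreasing and concave, and it tends to $P_0$ uniformly on $[0,2]$. Under either law the game with $P_\epsilon$ has an equilibrium by Kakutani's theorem. By Proposition \ref{p:threshold}(ii) it is unique, hence symmetric. Every limit point as $\epsilon\to0$ is a symmetric equilibrium for $P_0$. The strict welfare ranking therefore holds for small $\epsilon$.

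\medskip\noindent\textbf{Part (ii).} The function $\Gamma(t,t)-t^2$ vanishes at $0$ and is positive somewhere. So there is a $t$ at which both it and its derivative are positive. By symmetry, $\partial_1\Gamma(t,t)>t$ there. Choose $\sigma$ with
\[
\sigma\big(1-\partial_1\Gamma(t,t)\big)<2<\sigma(1-t).
\]
Give $L,M,H$ the probabilities $t,\eta,1-t-\eta$, and couple the two farms by $\Gamma$. As $\eta\to0$,
\[
\Pr\{L|M\}\to\partial_1\Gamma(t,t),\qquad \Pr\{M|H\}\to0,\qquad \Pr\{H|H\}\to\frac{1-2t+\Gamma(t,t)}{1-t}>1-t .
\]
So \eqref{sigma} holds for small $\eta$.

\medskip\noindent\textbf{Part (iii).} Let the chain move between $L$ and $M$ at rate $1/\eta$, and between $M$ and $H$ at rate $\eta$, in both directions. Its stationary law is uniform, and $e^G\to T^{(1)}$ as $\eta\to0$. For small $\eta$, condition \eqref{sigma} thus holds at $d=1$ with $\sigma=7/2$. Fix the smooth demand given by the construction. As $d'\to\infty$ the law tends to independence, and by uniqueness the equilibrium converges too. Hence $W(d')<W(1)$ for large $d'$.

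\medskip\noindent\textbf{Part (iv).} Label the states $0,\dots,4$. The state counts how many of four independent switches are on, where each turns on at rate $1/7$ and off at rate $6/7$. After time $d=\log8$, a switch is on with probability $1/8$ if it began off, and $1/4$ if it began on. Let $C=\{0,1,3\}$ and $D=\{2,4\}$. Direct computation gives
\[
T_{DD}=\frac1{1024}\begin{pmatrix}142&1\\216&4\end{pmatrix},\qquad
\zeta:=T_{DD}^{-1}\mathbf 1=\frac{32}{11}\begin{pmatrix}3\\-74\end{pmatrix}.
\]
Extend $\zeta$ by zero. Then $(G\zeta)_0=0$ and $(G\zeta)_3=\frac{18}7\zeta_2+\frac17\zeta_4=-\frac{640}{77}$.

For $u_k=(-3)^k$, independence of the switches gives $(Tu)_0=(\frac78-\frac38)^4=\frac1{16}$. For $k\ge1$, $(Tu)_k$ contains the factor $\frac34-\frac34$ and vanishes. Put $\ell=(\frac1{16},\epsilon^2,0,\epsilon,0)$. For small $\epsilon>0$ we then have $\langle G\zeta,\ell\rangle<0$, and $-T^{-1}\ell$ is within distance $1$ of $(-1,3,-9,27,-81)$ in every coordinate. Fix such an $\epsilon$, and define
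\[
y=-(T+I/\kappa)^{-1}\ell,\qquad \zeta^\kappa=(T_{DD}+I/\kappa)^{-1}\mathbf 1 .
\]
As $\kappa\to\infty$, $y\to-T^{-1}\ell$ and $\zeta^\kappa\to\zeta$. So for all large $n$,
\[
y_0<y_1<y_3,\qquad y_2,y_4<0<y_1,\qquad \langle G\zeta^\kappa,Ty\rangle>0 .
\]

Choose a strictly increasing $v$ with $v=y$ on $C$; then $v>y$ on $D$. The vector $-\kappa Ty=y+\kappa\ell$ exceeds $y$ on $C$ and equals it on $D$. For small $\delta>0$, the vectors $f=q^*+\delta v$ and $q=q^*+\delta y$ are therefore positive and satisfy \eqref{fixed}. So $q$ is the equilibrium. The inequalities are strict, so the sets $C$ and $D$ persist for nearby $d$.

Lemma \ref{l:derivative} now applies, with $\kappa z=q^*\zeta^\kappa+O(\delta)$. By \eqref{commute},
\[
\dot W=-n\kappa\langle q+z,GTq\rangle=-nq^*\delta\,\langle G\zeta^\kappa,Ty\rangle+O(\delta^2),
\]
which is negative for small $\delta$.
\end{proof}

\end{document}
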